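\documentclass[draftclsnofoot,10pt,onecolumn]{IEEEtran}

\usepackage{amssymb, amsthm, cite, url}
\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Beyond the Error Exponent in the Context-Aware CEO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center that divides a communication budget among many sensors needs to know how much reliability the budget buys. For the finite-alphabet CEO problem with context information at the decoder, Seo, Lim, and Kim, extending Berger, Zhang, and Viswanathan, identified the exponent $\alpha$ in $P_e(R)=e^{-\alpha R+o(R)}$, where $R$ is the sum rate and the number of sensors is unlimited. We replace the $o(R)$ term by sharp bounds. First, for every finite-alphabet model with $0<\alpha<\infty$, we prove that $-\log P_e(R)-\alpha R$ lies between $-O(1)$ and $\frac12\log R+O(1)$. The upper end is attained whenever the observation channel is strictly positive, so that $P_e(R)$ then has exact order $R^{-1/2}e^{-\alpha R}$. Among channels with zeros, every prefactor $R^{-\beta}$ with $0\le\beta\le\frac12$ occurs. Second, for a uniform binary source observed through a binary symmetric channel without context, we determine $P_e(R)$ up to a factor $1+o(1)$ at every noise level. We also show that test channels need no more outputs than inputs, and that for binary sources the known number of sensor groups cannot be lowered in general.
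\end{abstract}

\section{Introduction}\label{sec:intro}
In a large sensor network, adding a sensor is often cheap, while the total capacity of the links to the fusion center is fixed. The sensors must compress their measurements, and the designer must decide how many of them to use and how coarsely each should report. The fusion center may also know something about the conditions of measurement, such as the lighting of a scene. Such context information changes both the cost of a report and its value for detection.

The discrete CEO problem is a basic model of this situation. A CEO estimates a memoryless source $X^n$ from a context sequence $S^n$ and the messages of $L$ sensors. The sensors see conditionally independent noisy observations and share a sum rate $R$. Let $P_e(R)$ be the least achievable frequency of symbol errors when $n$ and $L$ are unrestricted. We ask how $P_e(R)$ behaves for large $R$.

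Berger, Zhang, and Viswanathan \cite{BZV} introduced the problem without context and found the exponent at which $P_e(R)$ decays. Seo, Lim, and Kim \cite{SLK} added the context and obtained $P_e(R)=e^{-\alpha R+o(R)}$, where $\alpha$ is an optimized ratio of Chernoff divergence to conditional mutual information. They also showed that $\binom{|\Xc|}{2}|\Sc|$ groups of identical sensors suffice, in line with Tsitsiklis's result for decentralized detection \cite{Tsitsiklis}. Exact tradeoffs are known for the quadratic Gaussian problem \cite{Oohama}, for logarithmic loss \cite{CW}, and for erased observations under erasure distortion \cite{WA}. For general discrete sources under Hamming distortion, we know of no earlier determination of any term beyond the exponent.

Finer results are classical in hypothesis testing. For a fixed pair of distributions with common support, the error probability carries a prefactor of order one over the square root of the sample size \cite{BR}. Zhou and Li \cite[Theorem 2.1]{ZL} proved a version for nonidentical observations under a common-support assumption and a third-moment condition. A converse for the CEO problem, however, must hold uniformly over the number of sensors and over all their test channels. If the observation channel has zeros, these test channels can produce arbitrarily large log-likelihood ratios, and the third-moment condition does not hold uniformly.

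Our contributions are the following.
\begin{itemize}
\item For every finite-alphabet model with a positive and finite exponent, we place $P_e(R)e^{\alpha R}$ between constant multiples of $R^{-1/2}$ and $1$. For a class that contains all strictly positive channels, its order is exactly $R^{-1/2}$ (Theorem \ref{thm:main}). Over all models, every intermediate power occurs (Theorem \ref{thm:beta}). The main step of the converse shows that a sensor with very large log-likelihood ratios can be improved cheaply. The resulting slack in the exponent pays for the error of the normal approximation.

\item For the binary symmetric model without context, we solve the optimization that defines $\alpha$ and find the exact leading constant of $P_e(R)$ (Theorem \ref{thm:bsc}). The optimal scheme changes form at crossover probability $(1-1/\sqrt2)/2$.

\item We reduce the output alphabet of the test channels to $|\Yc|$ letters. We also give models with a binary source that need all $|\Sc|$ groups (Theorem \ref{thm:groups}).
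\end{itemize}

Section \ref{sec:formulation} sets up the model and states the results. Sections \ref{sec:ach}, \ref{sec:conv}, and \ref{sec:groups} treat achievability, the converse, and the number of groups. Section \ref{sec:example} works out the binary examples, and Section \ref{sec:conclusion} lists what remains open.

\section{Problem Statement and Main Result}\label{sec:formulation}
\subsection{Problem Statement}
The alphabets $\Xc,\Sc,\Yc$ are finite. The variables $\Theta(t)=(X(t),S(t))$, $t\in[1:n]$, are i.i.d.\ with law $p_{X,S}$. Given $\Theta^n$, the observations $Y_\ell(t)$, $\ell\in[1:L]$, $t\in[1:n]$, are independent, and $Y_\ell(t)$ has law $W_{\Theta(t)}$, where $W_\theta=p_{Y|X,S}(\cdot|\theta)$. Sensor $\ell$ sends a message $M_\ell\in\mathcal M_\ell$ that is a function of $Y_\ell^n$, and the CEO forms $\widehat X^n$ from $(M^L,S^n)$. The sum rate of the code is $\frac1n\sum_\ell\log|\mathcal M_\ell|$, and its error frequency is $\frac1n\sum_t\Pb[\widehat X(t)\ne X(t)]$.

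Let $P_e(R)$ be the infimum of the error frequency over all $n$, all $L$, and all codes of sum rate at most $R$. Since codes can be concatenated and silent sensors added, this equals the iterated limit $n\to\infty$, $L\to\infty$ used in \cite{BZV,SLK}.

A \emph{state} is a value $\theta=(x,s)$ of positive probability. A \emph{pair} consists of two distinct states $\theta,\theta'$ with the same context. It is \emph{confusable} if the supports of $W_\theta$ and $W_{\theta'}$ intersect. We index the confusable pairs by $i\in[1:N]$, so $N\le\binom{|\Xc|}{2}|\Sc|$. Throughout, we assume that
\begin{equation}
W_\theta\ne W_{\theta'}\text{ for every pair},\qquad N\ge1. \label{eq:assume}
\end{equation}
This excludes only trivial cases. If the first condition fails, $P_e(R)$ is bounded away from zero. If the second fails, $P_e(R)=0$ for $R\ge\log|\Yc|$. The model is \emph{regular} if the two supports are equal for every confusable pair. In particular, a strictly positive observation channel gives a regular model.

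\medskip
\noindent\emph{Notation:} Logarithms are natural, $h_2$ is the binary entropy, and $x^\pm=\max\{\pm x,0\}$. The letter $K$ denotes a positive constant that depends only on the model and may change from line to line. Constants with subscripts are fixed. We write $f\asymp g$ if $K^{-1}g\le f\le Kg$, and $f\sim g$ if $f/g\to1$.

\subsection{Main Result}
A \emph{test channel} $V(u|y)$ has input alphabet $\Yc$ and a finite output alphabet. Its \emph{cost} is $\iota(V)=I(U;Y|X,S)\le\log|\Yc|$, and its output law in state $\theta$ is $V_\theta(u)=\sum_yW_\theta(y)V(u|y)$.

\begin{defi}
Let the $i$-th confusable pair be $(\theta,\theta')$, and write $p_u=V_\theta(u)$, $q_u=V_{\theta'}(u)$. Its Chernoff divergence of parameter $\lambda\in[0,1]$ is
\[
d_{i,\lambda}(V)=-\log\sum_{u:\,p_uq_u>0}p_u^{1-\lambda}q_u^\lambda .
\]
A \emph{family} is a finite collection of \emph{groups} $(\nu_j,V_j)$, $j\in\mathcal J$, each consisting of a positive weight and a test channel. Define
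\begin{equation}
\alpha=\sup\frac{\min_i\max_{\lambda\in[0,1]}\sum_j\nu_jd_{i,\lambda}(V_j)}{\sum_j\nu_j\iota(V_j)}, \label{eq:alpha}
\end{equation}
where the supremum is over families with positive denominator.
\end{defi}

This is the ratio optimized in \cite[Theorem 1]{SLK}, written with unnormalized weights. The constraint there that the average cost tend to zero can be met by adding silent sensors. Pairs that are not confusable are omitted because one sensor with $U=Y$ resolves all of them. Our proofs do not use that theorem.

\begin{thm}\label{thm:main}
Under \eqref{eq:assume}, $0<\alpha<\infty$, and for all $R\ge1$,
\begin{equation}
K^{-1}R^{-1/2}e^{-\alpha R}\le P_e(R)\le Ke^{-\alpha R}. \label{eq:general}
\end{equation}
If the model is regular, then
\begin{equation}
P_e(R)\asymp R^{-1/2}e^{-\alpha R}. \label{eq:regular}
\end{equation}
The upper bounds are achieved by Berger--Tung coding with at most $N$ groups of identical test channels, each with at most $|\Yc|$ outputs. One further sensor is used if some pair is not confusable.
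\end{thm}

Thus, in a regular model, the sum rate needed for error frequency $D$ is
\[
\frac1\alpha\Big(\log\frac1D-\frac12\log\log\frac1D\Big)+O(1),\qquad D\to0 .
\]
Without regularity, the whole range allowed by \eqref{eq:general} is realized.

\begin{thm}\label{thm:beta}
For every $\beta\in[0,\frac12]$ there is a model satisfying \eqref{eq:assume}, with $|\Xc|=2$, $|\Sc|\le2$, and $|\Yc|\le4$, such that $P_e(R)\asymp R^{-\beta}e^{-\alpha R}$ for $R\ge1$.
\end{thm}

The \emph{binary symmetric model} with parameter $\delta\in(0,1)$ has no context, a uniform source on $\{\pm1\}$, and $W_x(y)=(1+\delta xy)/2$ for $y\in\{\pm1\}$. For $|a|\le1$, put
\[
b(a)=-\tfrac12\log(1-\delta^2a^2),\qquad c(a)=h_2\big(\tfrac{1+\delta a}2\big)-h_2\big(\tfrac{1+a}2\big).
\]
The ratio $b/c$ extends continuously to $a=0$ with value $\delta^2/(1-\delta^2)$.

\begin{thm}\label{thm:bsc}
In the binary symmetric model, $\alpha=\max_{0\le a\le1}b(a)/c(a)$. The maximizer $a_*$ is unique, and $a_*=0$ if and only if $\delta^2\le\frac12$. With $b_*=b(a_*)$, as $R\to\infty$,
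\[
P_e(R)\sim\frac{2^\alpha\zeta}{\sqrt{4\pi\alpha R}}\,e^{-\alpha R},\qquad
\zeta=\begin{cases}1,&\delta^2\le\frac12,\\ \sqrt{2b_*/(e^{2b_*}-1)},&\delta^2>\frac12.\end{cases}
\]
\end{thm}

These statements relate to earlier work as follows.
\begin{itemize}
\item Theorem \ref{thm:main} sharpens \cite[Theorem 1]{SLK} and, for $|\Sc|=1$, \cite[Theorem 1]{BZV}. The converse in \cite{SLK} controls pairwise errors up to a factor $e^{o(L)}$. This is too coarse here, because $L$ tends to infinity before $R$ does. The output alphabet in \cite{SLK} has $\big(\binom{|\Xc|}2|\Sc|+|\Yc|\big)|\mathcal J|$ letters.

\item Zeros of a channel are known to affect the prefactor in channel coding \cite{AW}. Here a continuum of powers arises because contexts of different kinds draw on one rate budget.

\item Murayama and Davis \cite{MD} studied the binary symmetric model with separately decompressed messages and a majority vote. For that scheme they found a transition in the exponent at crossover probability about $0.211$. Theorem \ref{thm:bsc} optimizes over all codes, and the transition is at $(1-1/\sqrt2)/2\approx0.146$.
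\end{itemize}

The proofs pass through a one-letter problem. A \emph{design} $\bV=(V_1,\ldots,V_L)$ applies test channels independently to $Y_1,\ldots,Y_L$. Its cost is $r(\bV)=\sum_\ell\iota(V_\ell)$, and $\varepsilon(\bV)$ is the least probability of error in estimating $X$ from $(U^L,S)$. The \emph{overlap} of a pair is $\sum_{u^L}\min\{p(u^L|\theta),p(u^L|\theta')\}$. We write $\omega_i$ for the overlap of the $i$-th confusable pair and $C_i=\max_\lambda\sum_\ell d_{i,\lambda}(V_\ell)$ for its Chernoff information.

Let $\eta$ be the smallest positive value of $p_{X,S,Y}$. We split the cost of a test channel as $\iota(V)=\sum_u\Phi_u$, where
\[
\Phi_u=\sum_{\theta,y}p(\theta,y)V(u|y)\log\frac{V(u|y)}{V_\theta(u)}\ge0 .
\]
The following estimates are proved in Appendix \ref{app:basic}.

\begin{lem}\label{lem:basic}
For every design, $\varepsilon(\bV)$ is at least $\eta\max_i\omega_i$ and at most the sum of the overlaps of all pairs. For every test channel,
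\begin{equation}
\big(\sqrt{V(u|y)}-\sqrt{V_\theta(u)}\big)^2\le\Phi_u/\eta\quad\text{if }W_\theta(y)>0, \label{eq:point}
\end{equation}
and for every confusable pair,
\begin{equation}
(\sqrt{p_u}-\sqrt{q_u})^2\le\frac{4\Phi_u}\eta,\qquad \sum_u\min\{p_u,q_u\}\ge\eta,\qquad d_{i,\lambda}(V)\le\frac{4\iota(V)}{\eta^2}. \label{eq:pair}
\end{equation}
Moreover, $0<\alpha\le4/\eta^2$.
\end{lem}

We use the Berry--Esseen theorem in the following form; see \cite{Shevtsova} for a smaller constant. Suppose a sum of independent variables has variance $v>0$, and the centered absolute third moments of its terms add up to $\rho$. Then its distribution function is uniformly within $\rho/v^{3/2}$ of the normal one with the same mean and variance.

\section{Proof of Achievability}\label{sec:ach}
We convert a design into a code, bound the error of a design, and then choose the design.

\subsection{Coding Rate}
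\begin{prop}\label{prop:BT}
For every design, $P_e(R)\le\varepsilon(\bV)$ whenever $R>H(X|S)+r(\bV)$.
\end{prop}
\begin{IEEEproof}
The Berger--Tung theorem with decoder side information \cite{Tung}, \cite[Proposition 1]{WA} states that the distortion of any estimator based on $(U^L,S)$ can be approached if
\[
\sum_{\ell\in\Lc}R_\ell>I(U_\Lc;Y_\Lc|U_{\Lc^c},S)=H(U_\Lc|U_{\Lc^c},S)-\sum_{\ell\in\Lc}H(U_\ell|Y_\ell)
\]
for all nonempty $\Lc\subset[1:L]$. By the chain rule, this holds when $R_\ell>H(U_\ell|U^{\ell-1},S)-H(U_\ell|Y_\ell)$ for all $\ell$. These thresholds add up to $I(X;U^L|S)+r(\bV)\le H(X|S)+r(\bV)$, because the $U_\ell$ are independent given $(X,S)$.
\end{IEEEproof}

\subsection{Detection Error Probability}
The next bound follows the tilting argument of \cite{BR,ZL}. Its constant does not depend on the design.

\begin{prop}\label{prop:upper}
For every design, $\omega_i\le e^{-C_i}$. If the model is regular and $C_i>0$, then $\omega_i\le KC_i^{-1/2}e^{-C_i}$.
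\end{prop}
\begin{IEEEproof}
The first claim follows from $\min\{p,q\}\le p^{1-\lambda}q^\lambda$. In a regular model, the log-likelihood ratio $Z_\ell=\log(q_{U_\ell}/p_{U_\ell})$ of each sensor satisfies $|Z_\ell|\le\log(1/\eta)$. The convex function $\psi(\lambda)=-\sum_\ell d_{i,\lambda}(V_\ell)$ vanishes at $0$ and $1$. Hence its minimum $-C_i$ is attained at an interior point $\lambda$.

Draw the $U_\ell$ independently from the laws proportional to $p^{1-\lambda}q^\lambda$. Then $Z=\sum_\ell Z_\ell$ has mean zero and variance $\sigma^2=\psi''(\lambda)$, and
\[
\omega_i=e^{-C_i}\,\Ex\min\{e^{-\lambda Z},e^{(1-\lambda)Z}\}.
\]
For one sensor, any two tilted laws have density ratio at most $\eta^{-2}$. Therefore $\psi''\le\eta^{-2}\sigma^2$ on $[0,1]$. Taylor's formula between $\lambda$ and the nearer endpoint gives $C_i\le K\sigma^2\min\{\lambda,1-\lambda\}^2$.

By the Berry--Esseen theorem, $Z$ falls in any interval of length one with probability at most $K/\sigma$. Summing over such intervals yields
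\[
e^{C_i}\omega_i\le\frac K\sigma\sum_{k\ge0}\big(e^{-\lambda k}+e^{-(1-\lambda)k}\big)\le\frac K{\sigma\min\{\lambda,1-\lambda\}}\le\frac K{\sqrt{C_i}} .
\]
\end{IEEEproof}

\subsection{Final Step of Achievability}\label{subsec:finalach}
Let $r\ge2/\alpha$, and choose a family whose ratio in \eqref{eq:alpha} is at least $\alpha-1/r$. By Theorem \ref{thm:groups}(a) below, we may assume that it has at most $N$ groups, each with at most $|\Yc|$ outputs. Scale the weights so that $\sum_j\nu_j\iota(V_j)=r$, and assign $V_j$ to $\lceil\nu_j\rceil$ sensors. If some pair is not confusable, add a sensor with $U=Y$, which makes the overlap of every such pair zero. The resulting design satisfies
\[
r(\bV)\le r+(N+1)\log|\Yc|,\qquad \min_iC_i\ge\alpha r-1 .
\]
By Lemma \ref{lem:basic} and Proposition \ref{prop:upper}, $\varepsilon(\bV)\le Ke^{-\alpha r}$, and $\varepsilon(\bV)\le Kr^{-1/2}e^{-\alpha r}$ if the model is regular. Apply Proposition \ref{prop:BT} with $R=r+H(X|S)+(N+1)\log|\Yc|+1$. This proves the upper bounds of Theorem \ref{thm:main} for large $R$, and enlarging $K$ covers all $R\ge1$.

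\section{Proof of Converse}\label{sec:conv}
We first reduce codes to designs. We then bound the error of a design in terms of its cost alone.

\subsection{Coding Rate Analysis}
The following reduction uses the genie of \cite{BZV,SLK}. As in the outer bound of Wagner and Anantharam \cite{WA}, it retains the information that the messages carry about $X^n$.

\begin{prop}\label{prop:reduce}
Let $F$ be convex and nonincreasing on $[0,\infty)$, and suppose that $\varepsilon(\bV)\ge F(r(\bV))$ for all designs. Then every code with sum rate at most $R$ and error frequency $D$ satisfies
\[
D\ge F\big(R-[H(X|S)-h_2(D)-D\log|\Xc|]^+\big)\ge F(R).
\]
\end{prop}
\begin{IEEEproof}
Choose $t$ uniformly from $[1:n]$, and let $Q$ consist of $t$ and all $\Theta(t')$ with $t'\ne t$. Given $Q$, the observations at times other than $t$ are independent across sensors and independent of everything at time $t$. Hence the channels from $Y_\ell(t)$ to $M_\ell$ form a design $\bV^Q$. Revealing $Q$ can only help the CEO, so
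\[
D\ge\Ex\,\varepsilon(\bV^Q)\ge F\big(\Ex\,r(\bV^Q)\big).
\]
Given $\Theta^n$, the messages are independent, and so are the coordinates of each $Y_\ell^n$. Thus
\begin{align*}
nR\ge H(M^L|S^n)&=I(X^n;M^L|S^n)+\sum_\ell I(Y_\ell^n;M_\ell|\Theta^n)\\
&\ge I(X^n;M^L|S^n)+\sum_{\ell,t}I(Y_\ell(t);M_\ell|\Theta^n).
\end{align*}
The last sum equals $n\,\Ex\,r(\bV^Q)$. By Fano's inequality, the term before it is at least $n[H(X|S)-h_2(D)-D\log|\Xc|]^+$.
\end{IEEEproof}

\subsection{Detection Error Probability}
The first lemma is a lower bound of the kind given in \cite{ZL}. We choose the tilt differently from the Chernoff optimum, which removes any condition on the variance or on the distance of the tilt from $0$ and $1$.

\begin{lem}\label{lem:tilt}
For each $\ell\in[1:L]$, let $p_\ell,q_\ell$ be positive functions on a nonempty finite set, and put $\omega=\sum_{u^L}\min\{\prod_\ell p_\ell(u_\ell),\prod_\ell q_\ell(u_\ell)\}$. For $\lambda\in[0,1]$, let $\Gamma_\ell=\sum_up_\ell(u)^{1-\lambda}q_\ell(u)^\lambda$, draw the $U_\ell$ independently from $p_\ell^{1-\lambda}q_\ell^\lambda/\Gamma_\ell$, and set
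\[
T_\ell=\lambda(1-\lambda)\log\frac{q_\ell(U_\ell)}{p_\ell(U_\ell)},\qquad v=\sum_\ell\Var T_\ell,\qquad \rho=\sum_\ell\Ex|T_\ell-\Ex T_\ell|^3 .
\]
Then, for some $\lambda\in(0,1)$,
\[
-\log\omega\le-\sum_\ell\log\Gamma_\ell+\frac12\log(1+v)+\frac{20\rho}{1+v}+21 .
\]
\end{lem}
\begin{IEEEproof}
Let $T=\sum_\ell T_\ell$ and $\mu=10+10\rho/(1+v)$. We claim that, for every $\lambda$,
\begin{equation}
\Pb[|T-\Ex T|\le\mu]\ge\tfrac34(1+v)^{-1/2}. \label{eq:window}
\end{equation}
If $\mu\ge2\sqrt v$, this follows from Chebyshev's inequality. Otherwise $v>1$, so $\mu\ge10+5\rho/v$. A standard normal variable lies in $[-x,x]$ with probability at least $0.4x$ for $0\le x\le2$. The Berry--Esseen theorem therefore bounds the left side of \eqref{eq:window} below by $(0.4\mu-2\rho/v)/\sqrt v\ge4/\sqrt v$. This proves the claim.

The function $\Ex T-(1-2\lambda)\mu$ is continuous in $\lambda$. It equals $-10$ at $\lambda=0$ and $10$ at $\lambda=1$, so it has a zero in $(0,1)$. At that zero, the event in \eqref{eq:window} is $\{-2\lambda\mu\le T\le2(1-\lambda)\mu\}$. Consequently,
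\[
\frac\omega{\prod_\ell\Gamma_\ell}=\Ex\min\{e^{-T/(1-\lambda)},e^{T/\lambda}\}\ge\tfrac34e^{-2\mu}(1+v)^{-1/2}.
\]
Taking logarithms completes the proof.
\end{IEEEproof}

In a regular model, $\rho/(1+v)$ is bounded. In general it is not, and we will delete some outputs before applying Lemma \ref{lem:tilt}. We now bound the effect of such deletions on the exponent.

Fix a design of cost $r$ and a confusable pair $i$. A \emph{symbol} is an index $o=(\ell,u)$ such that output $u$ of sensor $\ell$ has positive probabilities $p_o,q_o$ in both states of the pair. Write $\Phi_o$ for its share of the cost, so $\sum_o\Phi_o\le r$. Put
\[
m_o=\min\{p_o,q_o\},\qquad Z_o=\log(q_o/p_o),\qquad z_0=\log(4/\eta).
\]
We suppress the dependence of these quantities on $i$.

Call $o$ \emph{lopsided} if $|Z_o|>z_0$. For a lopsided symbol, \eqref{eq:pair} gives
\begin{equation}
\max\{p_o,q_o\}\le4(\sqrt{p_o}-\sqrt{q_o})^2\le16\Phi_o/\eta, \label{eq:lop}
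\end{equation}
and hence
\begin{equation}
\xi_o:=\log\frac{16\Phi_o}{\eta m_o}\ge|Z_o|>\log4 . \label{eq:xi}
\end{equation}
The $m_o$ of the lopsided symbols of one sensor add up to at most $2e^{-z_0}=\eta/2$. By \eqref{eq:pair}, those of its other symbols add up to at least $\eta/2$. Thus, for a tilt $\lambda_i$ and a set $B$ of lopsided symbols,
\begin{equation}
\Gamma_{i\ell}(B):=\sum_{u:\,o=(\ell,u)\notin B}p_o^{1-\lambda_i}q_o^{\lambda_i}\in[\eta/2,1]. \label{eq:Gamma}
\end{equation}
The exponent after deleting $B$ is $\Psi_i(B)=-\sum_\ell\log\Gamma_{i\ell}(B)$.

\begin{lem}\label{lem:delete}
There is a constant $K_1$, depending only on the model, with the following property. For any $\lambda_1,\ldots,\lambda_N\in(0,1)$ there is a probability vector $w$ such that
\[
\sum_iw_i\Psi_i(B_i)\le\alpha r+K_1\sum_i\sum_{o\in B_i}m_o\xi_o
\]
whenever each $B_i$ is a set of lopsided symbols of pair $i$.
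\end{lem}
\begin{IEEEproof}
Consider the convex cone generated by the vectors $(d_{i,\lambda_i}(V)-\alpha\iota(V))_{i=1}^N$ as $V$ ranges over all test channels. By \eqref{eq:alpha}, it does not meet the open positive orthant; channels of zero cost give the zero vector by \eqref{eq:pair}. A separating hyperplane provides a probability vector $w$ with
\begin{equation}
\sum_iw_id_{i,\lambda_i}(V)\le\alpha\iota(V)\quad\text{for every test channel }V. \label{eq:dual}
\end{equation}
We apply \eqref{eq:dual} to a more informative version of each sensor.

\emph{Construction:} Fix $\ell$ and write $V=V_\ell$. For $o=(\ell,u)\in B_i$, let $\Yc_{i,u}$ be the support of $W_\theta$, where $\theta$ is the state of pair $i$ in which $u$ has probability $m_o$. Then
\begin{equation}
V(u|y)\le m_o/\eta\quad\text{for }y\in\Yc_{i,u}. \label{eq:small}
\end{equation}
Let $G_i=Y$ if $(\ell,U)\in B_i$ and $Y\in\Yc_{i,U}$, and let $G_i=*$ otherwise. Let $V'$ be the test channel with output $(U,G_1,\ldots,G_N)$.

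\emph{Divergence:} Merging outputs cannot increase a Chernoff divergence, so it suffices to consider $(U,G_i)$. For $o=(\ell,u)\in B_i$, the output $(u,*)$ is impossible in one state of the pair. By \eqref{eq:small}, the outputs $(u,y)$ have total probability at most $m_o/\eta$ in every state. Hence $e^{-d_{i,\lambda_i}(V')}\le\Gamma_{i\ell}(B_i)+\sum_om_o/\eta$, where the sum is over the symbols of sensor $\ell$ in $B_i$. By \eqref{eq:Gamma},
\[
d_{i,\lambda_i}(V')\ge-\log\Gamma_{i\ell}(B_i)-2\eta^{-2}\sum_om_o .
\]

\emph{Cost:} We have $\iota(V')\le\iota(V)+\sum_iH(G_i|U,\Theta)$. Fix $o=(\ell,u)\in B_i$ and any state $\theta$, and let $x=\Pb[U=u,G_i\ne*\,|\,\theta]\le m_o/\eta$. If $x=0$, then $H(G_i|u,\theta)=0$. Otherwise $W_\theta(y)>0$ for some $y\in\Yc_{i,u}$, and \eqref{eq:point}, \eqref{eq:small}, and \eqref{eq:xi} give
\[
V_\theta(u)\le\frac{2m_o}\eta+\frac{2\Phi_o}\eta\le\frac{m_oe^{\xi_o}}\eta .
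\]
Now use $h_2(y)\le y\log(e/y)$ and the fact that $x\log(eM/x)$ increases on $(0,M]$:
\[
V_\theta(u)H(G_i|u,\theta)\le x\log\frac{e|\Yc|m_oe^{\xi_o}}{\eta x}\le\frac{m_o}\eta(1+\log|\Yc|+\xi_o)\le Km_o\xi_o .
\]
Averaging over $\theta$ and summing over $u$ gives $H(G_i|U,\Theta)\le K\sum_om_o\xi_o$.

Insert the two estimates into \eqref{eq:dual} for $V'$ and sum over $\ell$. Since $w_i\le1$ and $\xi_o\ge1$, the lemma follows.
\end{IEEEproof}

\subsection{Final Step of Converse}
\begin{prop}\label{prop:lower}
Every design of cost $r$ satisfies $\varepsilon(\bV)\ge K^{-1}(1+r)^{-1/2}e^{-\alpha r}$.
\end{prop}
\begin{IEEEproof}
We sort the lopsided symbols into three classes. The first can be deleted at a bounded price. The second forces a loss in the exponent that covers its contribution to the third moment. The third has a light tail.

\emph{Step 1: Deleting thin cells.} For each pair $i$, partition its lopsided symbols, over all sensors together, into \emph{cells} according to $(\lfloor Z_o\rfloor,\lfloor\xi_o\rfloor)$. The \emph{height} of a cell is $h=\lfloor\xi_o\rfloor\ge1$. By \eqref{eq:xi}, there are at most $4h$ cells of height $h$. Call a cell \emph{thin} if its $m_o$ add up to at most $h^{-4}$, and let $B_i^0$ be the union of the thin cells. Then
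\begin{equation}
\sum_{o\in B_i^0}m_o\xi_o\le\sum_{h\ge1}4h\cdot2h\cdot h^{-4}<14. \label{eq:thin}
\end{equation}
Deleting symbols can only decrease an overlap. Lemma \ref{lem:tilt}, applied to the symbols outside $B_i^0$, gives $\lambda_i\in(0,1)$ and corresponding $v_i,\rho_i$ such that
\begin{equation}
-\log\omega_i\le\Psi_i(B_i^0)+\frac12\log(1+v_i)+\frac{20\rho_i}{1+v_i}+21. \label{eq:omega}
\end{equation}
Fix these tilts and the vector $w$ of Lemma \ref{lem:delete}. For a symbol of pair $i$, put $T_o=\lambda_i(1-\lambda_i)Z_o$ and $\tau_o=\lambda_iZ_o^++(1-\lambda_i)Z_o^-$. Then
\begin{equation}
|T_o|\le\tau_o\le|Z_o|,\qquad p_o^{1-\lambda_i}q_o^{\lambda_i}=m_oe^{\tau_o}\le\max\{p_o,q_o\}e^{-|T_o|}, \label{eq:tau}
\end{equation}
and $\tau_o$ varies by at most one within a cell. By \eqref{eq:Gamma}, a retained symbol has tilted probability at most $(2/\eta)m_oe^{\tau_o}$.

\emph{Step 2: Steep cells.} Let $K_2=\max\{4K_1,80\}$. Call a retained cell of height $h$ \emph{steep} if $w_ie^{\tau_o}\ge K_2h^5$ for all its symbols. Let $B_i^1$ be the union of the steep cells, and let $\Lambda_i=\sum_{o\in B_i^1}m_oe^{\tau_o}$. Since $\log x-\log x'\ge x-x'$ for $0<x'\le x\le1$, and since $\xi_o\le2h$,
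\[
\Psi_i(B_i^0\cup B_i^1)\ge\Psi_i(B_i^0)+\Lambda_i,\qquad K_1\sum_{o\in B_i^1}m_o\xi_o\le\tfrac12w_i\Lambda_i .
\]
Lemma \ref{lem:delete} with $B_i=B_i^0\cup B_i^1$, together with \eqref{eq:thin}, now yields
\begin{equation}
\sum_iw_i\big(\Psi_i(B_i^0)+\tfrac12\Lambda_i\big)\le\alpha r+14NK_1. \label{eq:slack}
\end{equation}
A steep cell of height $h$ is not thin, so it contributes at least $h^{-4}K_2h^5\ge80h$ to $\Lambda_i$. Its symbols have $|T_o|\le\xi_o\le2h$. Therefore
\begin{equation}
|T_o|\le\Lambda_i/40\quad\text{for }o\in B_i^1. \label{eq:steep}
\end{equation}

\emph{Step 3: The remaining cells.} Fix $i$ with $w_i>0$, and let $B_i^2$ be the set of lopsided symbols outside $B_i^0\cup B_i^1$. Each $o\in B_i^2$ shares a cell with a symbol that violates the steepness condition. Hence $w_ie^{\tau_o}\le eK_2\xi_o^5$. Also $m_o=(16/\eta)\Phi_oe^{-\xi_o}$, and $\xi^{210}e^{-\xi}$ is bounded. It follows that
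\begin{equation}
\sum_{o\in B_i^2}m_oe^{42\tau_o}\le Kw_i^{-42}r. \label{eq:tail}
\end{equation}

\emph{Step 4: Moments.} Every symbol satisfies $m_oe^{\tau_o}T_o^2\le K\Phi_o$. For lopsided symbols this follows from \eqref{eq:tau} and \eqref{eq:lop}. For the others it follows from $\max\{p_o,q_o\}Z_o^2\le K(\sqrt{p_o}-\sqrt{q_o})^2$ and \eqref{eq:pair}. Thus, for a constant $K_3$, the variables of Lemma \ref{lem:tilt} satisfy $\Ex T_\ell^2\le K_3\iota(V_\ell)$. In particular, $v_i\le K_3r$ and $|\Ex T_\ell|\le K$. Define
\[
g_i=\log\frac{1+K_3r}{1+v_i}\ge0,\qquad t_i=z_0+\frac{\Lambda_i+g_i+42\log(1/w_i)}{40}.
\]
Symbols with $|T_o|\le t_i$ contribute at most $(t_i+K)v_i$ to $\rho_i$. By \eqref{eq:steep}, every other retained symbol lies in $B_i^2$. Such a symbol has $\tau_o>t_i$ and $|T_o-\Ex T_\ell|^3\le Ke^{\tau_o}$. By \eqref{eq:tail}, these symbols contribute at most
\[
K\sum_{o\in B_i^2:\,\tau_o>t_i}m_oe^{2\tau_o}\le Ke^{-40t_i}w_i^{-42}r\le Ke^{-g_i}r\le K(1+v_i).
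\]
Hence $\rho_i/(1+v_i)\le t_i+K$, and \eqref{eq:omega} becomes
\[
-\log\omega_i\le\Psi_i(B_i^0)+\tfrac12\Lambda_i+\tfrac12\log(1+K_3r)+21\log(1/w_i)+K .
\]

Multiply by $w_i$ and sum over the pairs with $w_i>0$. By \eqref{eq:slack} and $\sum_iw_i\log(1/w_i)\le\log N$,
\[
\min_i(-\log\omega_i)\le\alpha r+\tfrac12\log(1+r)+K .
\]
Since $\varepsilon(\bV)\ge\eta\max_i\omega_i$, the proposition follows.
\end{IEEEproof}

The bound in Proposition \ref{prop:lower} is a decreasing, log-convex function of $r$. Proposition \ref{prop:reduce} therefore gives the lower bound of Theorem \ref{thm:main}.

\section{Number of Groups and Size of the Alphabet}\label{sec:groups}
The bound on the number of groups in part (a) below is due to \cite{SLK}, following \cite{Tsitsiklis}. The bound on the alphabet uses a multiplicative perturbation of the kind used in \cite{GA}.

\begin{thm}\label{thm:groups}
(a) Any family with a positive ratio in \eqref{eq:alpha} can be replaced, without decreasing the ratio, by a family with at most $N$ groups whose test channels have at most $|\Yc|$ outputs.

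(b) For every $|\Sc|\ge2$ there is a regular model with $|\Xc|=2$ in which the supremum in \eqref{eq:alpha}, restricted to families with fewer than $|\Sc|$ groups and arbitrary finite output alphabets, is strictly less than $\alpha$.
\end{thm}
\begin{IEEEproof}[Proof of part (a)]
Suppose that a channel $V$ in the family has more than $|\Yc|$ nonzero vectors $V(u|\cdot)$. They satisfy a linear relation $\sum_ux_uV(u|\cdot)=0$, whose coefficients must take both signs. Then $V^t(u|y)=(1+tx_u)V(u|y)$ is a test channel for $t$ in a compact interval with $0$ in its interior. At each endpoint, an output disappears.

By homogeneity, $\iota(V^t)$ and every $\exp(-d_{i,\lambda}(V^t))$ are affine in $t$. Thus every $d_{i,\lambda}(V^t)$ is convex in $t$. Split the weight of $V$ between the two endpoint channels so that the mean of $t$ is zero. This preserves the denominator in \eqref{eq:alpha} and does not decrease the numerator. After finitely many splits, all channels have at most $|\Yc|$ outputs.

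Next, fix a maximizing $\lambda_i$ for each $i$. Minimize $\sum_j\nu_j'\iota(V_j)$ over $\nu'\ge0$ subject to the $N$ equations
\[
\sum_j\nu_j'd_{i,\lambda_i}(V_j)=\sum_j\nu_jd_{i,\lambda_i}(V_j).
\]
This linear program is feasible and bounded below, so it has an optimal solution with at most $N$ nonzero coordinates. Its value is positive by \eqref{eq:pair}, and the ratio has not decreased.
\end{IEEEproof}

This completes the proof of Theorem \ref{thm:main}. Part (b) is proved in Section \ref{subsec:context}.

\section{Examples}\label{sec:example}
\subsection{The Binary Symmetric Model}
Here $N=1$, and we drop the index $i$. For a test channel, let $A=\Ex[Y|U]$. Then $|A|\le1$, $\Ex A=0$, and $V(u|y)=p_U(u)(1+A(u)y)$. Put $z(a)=\artanh(\delta a)$, so that $b=\log\cosh z$. The two output laws are $p_U\cdot(1\mp\delta A)=p_U\,e^{\mp z(A)-b(A)}$. With $\gamma=2\lambda-1$,
\[
\iota(V)=\Ex c(A),\qquad d_\lambda(V)=-\log\Ex e^{\gamma z(A)-b(A)} .
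\]
For a design, take the $A_\ell$ independent and let $\Sigma=\sum_\ell z(A_\ell)$. Then
\begin{equation}
\varepsilon(\bV)=\tfrac12\omega=\tfrac12\,\Ex\exp\Big(-|\Sigma|-\sum_\ell b(A_\ell)\Big). \label{eq:bscerr}
\end{equation}
Let $\alpha_\delta=\max_{[0,1]}b/c$, and define the \emph{deficit} of a test channel by $\Delta(V)=\alpha_\delta\iota(V)-\max_\lambda d_\lambda(V)$.

\begin{lem}\label{lem:bsc}
The maximizer $a_*$ of $b/c$ on $[0,1]$ is unique, $\Delta(V)\ge0$ for every $V$, and $\alpha=\alpha_\delta$. Moreover:

(a) If $\delta^2\le\frac12$, then $a_*=0$ and $\Ex A^6\le K\Delta(V)$.

(b) If $\delta^2>\frac12$, then $0<a_*<1$. Call $V$ \emph{active} if $\Ex(|A|-a_*)^2<\Ex A^2$. An inactive channel has $\Ex A^2\le K\Delta(V)$ and $\iota(V)\le K\Delta(V)$. For an active channel, $A$ can be coupled with a uniform $A_*\in\{\pm a_*\}$ so that $\Ex|A-A_*|\le K\sqrt{\Delta(V)}$, and $|\iota(V)-c(a_*)|\le K\sqrt{\Delta(V)}$.
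\end{lem}
\begin{IEEEproof}
Let $f=\alpha_\delta c-b\ge0$ and $\chi=(\tanh z)/z\in(0,1]$, with $\chi=1$ at $z=0$. Let $\Ex'$ denote expectation after weighting the law of $A$ by $\chi/\Ex\chi$. Then $\Ex'z=\delta\,\Ex A/\Ex\chi=0$, and Jensen's inequality gives
\[
d_\lambda(V)=-\log\Ex\chi-\log\Ex'e^{\gamma z-b-\log\chi}\le-\log\Ex\chi+\Ex'[b+\log\chi].
\]
The function $b+\log\chi=\log((\sinh z)/z)$ increases with $|z|$, while $\chi$ decreases. By Chebyshev's association inequality, $\Ex'[b+\log\chi]\le\Ex[b+\log\chi]$. Since $-\log x-x^2/2$ is convex on $(0,1]$,
\begin{equation}
\Delta(V)\ge\Ex f(A)+\log\Ex\chi-\Ex\log\chi\ge\Ex f(A)+\tfrac12\Var\chi\ge0. \label{eq:deficit}
\end{equation}
Hence $\alpha\le\alpha_\delta$. The symmetric channel with $A$ uniform on $\{\pm a\}$ has $d_{1/2}=b(a)$ and cost $c(a)$, so $\alpha=\alpha_\delta$.

For $|a|<1$,
\begin{equation}
f(a)=\sum_{k\ge1}\frac{(\delta a)^{2k}}{2k(2k-1)}\big[\alpha_\delta(\delta^{-2k}-1)-(2k-1)\big]. \label{eq:series}
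\end{equation}
If $\alpha_\delta$ is replaced by $\delta^2/(1-\delta^2)$, the bracket becomes $\sum_{j=0}^{k-1}\delta^{-2j}-(2k-1)$. For $\delta^2\le\frac12$, this is at least $2^k-2k$, which is nonnegative for all $k\ge1$ and positive for $k=3$. In that case $\alpha_\delta=\delta^2/(1-\delta^2)$ and $f(a)\ge a^6/K$, proving (a).

For $\delta^2>\frac12$, the modified bracket is zero at $k=1$ and negative at $k=2$. Hence $\alpha_\delta>\delta^2/(1-\delta^2)$, and the coefficient of $a^2$ in $f$ is positive. Also $f(1)>0$, because $f\ge0$ and $f'(a)\to\infty$ as $a\uparrow1$. So $f$ has a zero $a_*\in(0,1)$, and every such zero has even multiplicity.

The bracket in \eqref{eq:series} is convex in $k$ and therefore changes sign at most twice. By Descartes' rule for power series \cite[Part V, Ch.~1]{PS}, $f$ has at most two zeros in $(0,1)$, counted with multiplicity. Thus $a_*$ is unique and exactly double, and
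\[
f(a)\ge K^{-1}a^2(|a|-a_*)^2\quad\text{on }[-1,1].
\]

Since $1/\chi=\sum_{k\ge0}(\delta a)^{2k}/(2k+1)$ and $\chi$ is bounded away from zero, we have $|a^2-\tilde a^2|\le K|\chi(a)-\chi(\tilde a)|$. For an independent copy $\tilde A$ of $A$,
\[
|A|\,\big||\tilde A|-a_*\big|\le|A|\,\big||A|-a_*\big|+|A^2-\tilde A^2| .
\]
Squaring, taking expectations, and using \eqref{eq:deficit} gives $\Ex A^2\cdot\Ex(|A|-a_*)^2\le K\Delta(V)$. The two factors add up to at least $a_*^2/2$, so the smaller one is at most $K\Delta(V)$.

This settles the inactive case, because $c(a)\asymp a^2$. In the active case, rounding $A$ to a nearest point of $\{\pm a_*\}$ moves it by $O(\sqrt{\Delta(V)})$ in mean. Since $\Ex A=0$, the rounded sign has bias $O(\sqrt{\Delta(V)})$, which gives the coupling. Finally, $|c(a)-c(a_*)|\le K\big||a|-a_*\big|$, because $c$ is even, bounded, and smooth near $a_*$.
\end{IEEEproof}

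The deficit bounds lead to the following estimate, proved in Appendix \ref{app:constant}.

\begin{lem}\label{lem:constant}
In the binary symmetric model, any sequence of designs with costs $r\to\infty$ satisfies $\liminf\sqrt r\,e^{\alpha r}\varepsilon(\bV)\ge\zeta/\sqrt{4\pi\alpha}$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:bsc}]
By Lemma \ref{lem:bsc}, only the asymptotic formula remains. For achievability, let $r=R-\log2-1/R$. Use an odd number $L$ of symmetric channels with $A=\pm a$, where $Lc(a)=r$.

If $a_*=0$, let $L\to\infty$ with $r$ fixed. Then $L\delta^2a^2\to2\alpha r$. By the central limit theorem, the error of a majority vote tends to the standard normal tail at $\sqrt{2\alpha r}$. This tail is asymptotic to $e^{-\alpha r}/\sqrt{4\pi\alpha r}$ as $r\to\infty$.

If $a_*>0$, take $L$ within one of $r/c(a_*)=\alpha r/b_*$. Then $a-a_*=O(1/r)$. Since $f$ has a double zero at $a_*$, we get $Lb(a)=\alpha r-Lf(a)=\alpha r-O(1/r)$. Put $z_*=z(a_*)$. By \eqref{eq:bscerr} and the local limit theorem for the simple random walk,
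\[
\varepsilon(\bV)\sim\frac{e^{-\alpha r}}{\sqrt{2\pi L}}\sum_{k\in2\mathbb Z+1}e^{-z_*|k|}=\frac{e^{-\alpha r}}{\sqrt{2\pi L}\,\sinh z_*}\sim\frac{\zeta e^{-\alpha r}}{\sqrt{4\pi\alpha r}},
\]
where we used $\sinh^2z_*=e^{2b_*}-1$. In both cases, Proposition \ref{prop:BT} gives the required upper bound.

For the converse, fix $0<\zeta'<\zeta$. By Lemma \ref{lem:constant} and Proposition \ref{prop:lower}, there is an $r_0>0$ such that
\[
F(r)=\frac{\zeta'e^{-\alpha r}}{\sqrt{4\pi\alpha(r+r_0)}}
\]
satisfies the hypothesis of Proposition \ref{prop:reduce}. Since $P_e(R)\to0$, that proposition gives $P_e(R)\ge F(R-\log2+o(1))$. Let $\zeta'\uparrow\zeta$.
\end{IEEEproof}

For example, at crossover probability $1/4$ we obtain $P_e(R)\sim2^{1/3}\sqrt{3/(4\pi R)}\,e^{-R/3}$.

\subsection{Channels Selected by the Context}\label{subsec:context}
Let $X$ be uniform on $\{\pm1\}$ and independent of $S$. Let $Y=(S,Y')$, where $Y'$ is the output of a binary channel selected by $S$. A test channel is then a collection $(V^s)_s$ of binary-input test channels. The cost and the error of a design are the $p_S$-averages of the costs and errors of its components. The component designs can be chosen freely, since shorter ones can be padded with silent sensors.

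\begin{IEEEproof}[Proof of Theorem \ref{thm:beta}]
First consider the Z-channel in which $Y'=-1$ when $X=-1$, and $Y'$ is uniform when $X=1$. For a test channel, put $A=\Ex[Y'|U,X=1]$ and take expectations given $X=1$. The output laws satisfy $p=(1-A)q$. With $\varphi(a)=\log2-h_2(\frac{1+a}2)$,
\[
\iota(V)=\tfrac12\Ex\varphi(A),\qquad D(p\|q)=\Ex[(1-A)\log(1-A)+A].
\]
The function $\varphi(a)/\log2-(1-a)\log(1-a)-a$ vanishes at $0$ and $1$, and its derivative vanishes at $0$. Its second derivative is $(1/\log2-1-a)/(1-a^2)$. It is thus convex up to the point $1/\log2-1\in(0,1)$ and concave afterwards, so it is nonnegative on $[-1,1]$. Therefore $D(p\|q)\le\alpha_2\iota(V)$, where $\alpha_2=2/\log2$.

The Bretagnolle--Huber inequality $\sum\min\{P,Q\}\ge\frac12e^{-D(P\|Q)}$ \cite[Lemma 2.6]{Tsybakov} now gives $\omega\ge\frac12e^{-\alpha_2r}$ for every design of cost $r$. In the other direction, let each sensor raise an alarm with probability $x$ if $Y'=1$, and never otherwise. Its cost is $\iota=\frac x4\log2+O(x^2)$. With $\lfloor r/\iota\rfloor$ such sensors, $\omega=(1-x/2)^{\lfloor r/\iota\rfloor}\to e^{-\alpha_2r}$ as $x\to0$. Hence the infimal cost of achieving error $e^{-E}$ is $E/\alpha_2+O(1)$ as $E\to\infty$.

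For a binary symmetric model with exponent $\alpha_1$, the corresponding cost is $(E-\frac12\log E)/\alpha_1+O(1)$, by Section \ref{subsec:finalach} and Proposition \ref{prop:lower}.

Let the context select this symmetric channel with probability $p_1\in[0,1]$, and the Z-channel otherwise. The error of a design is within a constant factor of the largest error among the contexts of positive probability. So the infimal cost of error $e^{-E}$ is $(E-\beta\log E)/\alpha'+O(1)$, where
\[
\frac1{\alpha'}=\frac{p_1}{\alpha_1}+\frac{1-p_1}{\alpha_2},\qquad\beta=\frac{p_1\alpha'}{2\alpha_1}.
\]
Equivalently, the infimal error at cost at most $r$ is $\asymp(1+r)^{-\beta}e^{-\alpha'r}$. Propositions \ref{prop:BT} and \ref{prop:reduce} give $P_e(R)\asymp R^{-\beta}e^{-\alpha'R}$, and $\alpha'=\alpha$ by Theorem \ref{thm:main}. As $p_1$ runs over $[0,1]$, $\beta$ takes every value in $[0,\frac12]$.
\end{IEEEproof}

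\begin{IEEEproof}[Proof of Theorem \ref{thm:groups}(b)]
Let $S$ be uniform, and let context $s$ select a binary symmetric channel with $\delta_s^2>\frac12$. Write $\alpha_s,b_s,c_s$ for its values of $\alpha,b(a_*),c(a_*)$. By uniqueness of the maximizer, $b_*$ is continuous in $\delta$. It is zero at $\delta^2=\frac12$ and positive beyond. We can therefore choose the $\delta_s$ so that the numbers $1/b_s$ are linearly independent over the rationals.

Normalize a family so that the numerator in \eqref{eq:alpha} is one. Let $r_s=\sum_j\nu_j\iota(V_j^s)$ and $e_s=\sum_j\nu_j\Delta(V_j^s)$. Then $\alpha_sr_s\ge1+e_s$. The denominator $\sum_sp_S(s)r_s$ is thus at least $\sum_sp_S(s)/\alpha_s$. Devoting one group to each context attains this value, so it equals $1/\alpha$.

Suppose that a sequence of families with fewer than $|\Sc|$ groups has ratio tending to $\alpha$. Then $e_s\to0$ and $r_s\to1/\alpha_s$ for all $s$. Let $\mu_s$ be the total weight of the groups $j$ for which $V_j^s$ is active. Lemma \ref{lem:bsc}(b) and the Cauchy--Schwarz inequality give
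\[
|r_s-c_s\mu_s|\le K(e_s+\sqrt{\mu_se_s}),
\]
so $\mu_s\to1/(\alpha_sc_s)=1/b_s$. But $(\mu_s)_s$ lies in the span of fewer than $|\Sc|$ vectors from $\{0,1\}^{\Sc}$. There are finitely many such spans, and each is a closed, proper subspace defined over the rationals. Hence $(1/b_s)_s$ lies in one of them, contradicting the choice of the $\delta_s$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For every finite-alphabet context-aware CEO problem with a positive and finite exponent, the correction to $\alpha R$ in $-\log P_e(R)$ lies between $-O(1)$ and $\frac12\log R+O(1)$. Regular models attain the upper end, and every coefficient of $\log R$ in $[0,\frac12]$ occurs in some model. For the binary symmetric model we also found the leading constant. We have not determined the prefactor of an arbitrary nonregular model or the leading constant of an arbitrary regular one. We also leave open whether $\binom{|\Xc|}2|\Sc|$ groups can be necessary when $|\Xc|\ge3$.

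\appendices
\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
We have $\varepsilon(\bV)=\sum_{s,u^L}[\sum_xp(x,s,u^L)-\max_xp(x,s,u^L)]$. For nonnegative numbers, the sum minus the maximum is at least the minimum of any two of them and at most the sum of all pairwise minima. Every state has probability in $[\eta,1]$, so the first claim follows.

Adding terms whose sum is zero, we can write
\[
\Phi_u=\sum_{\theta,y}p(\theta,y)\Big[V(u|y)\log\frac{V(u|y)}{V_\theta(u)}-V(u|y)+V_\theta(u)\Big].
\]
The inequality $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$ then gives \eqref{eq:point}.

For a confusable pair, take $y$ in both supports. The first bound in \eqref{eq:pair} follows from \eqref{eq:point} and the triangle inequality. The second follows from $\min\{p_u,q_u\}\ge\eta V(u|y)$.

For the third, $1-e^{-d_{i,\lambda}}$ is concave and nonnegative in $\lambda$. It is therefore at most twice its value at $\frac12$, that is, at most $\sum_u(\sqrt{p_u}-\sqrt{q_u})^2\le4\iota(V)/\eta$. Since $e^{-d_{i,\lambda}}\ge\eta$, we have $d_{i,\lambda}\le(1-e^{-d_{i,\lambda}})/\eta\le4\iota(V)/\eta^2$. This also gives $\alpha\le4/\eta^2$. Finally, by \eqref{eq:assume} the channel $U=Y$ has $d_{i,1/2}>0$ for all $i$, so $\alpha>0$.

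\section{Proof of Lemma \ref{lem:constant}}\label{app:constant}
Passing to a subsequence, we may assume that $\sqrt r\,e^{\alpha r}\varepsilon(\bV)$ is bounded. Write $\Delta_\ell=\Delta(V_\ell)$. All tilted laws of $A_\ell$ have uniformly bounded densities with respect to its original law. Also $|z(a)|\le K|a|$ and $\sum_\ell\Ex A_\ell^2\asymp r$. So Lemma \ref{lem:tilt}, with no symbols deleted, applies with $v\le Kr$ and $\rho\le Kv$. It gives
\[
-\log\omega\le C+\tfrac12\log(1+r)+K,\qquad\text{where }C\le\alpha r-\sum_\ell\Delta_\ell .
\]
Hence $\sum_\ell\Delta_\ell=O(1)$.

Let $\gamma\in(-1,1)$ attain the Chernoff information $C$, and let $\widetilde\Ex$ denote expectation under the corresponding product of tilted laws. Under this law, $\Sigma$ has mean zero; call its variance $\sigma^2$. We show below that $\gamma\to0$. For fixed $\kappa>1$, \eqref{eq:bscerr} then gives, for large $r$,
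\begin{equation}
\varepsilon(\bV)=\tfrac12e^{-C}\,\widetilde\Ex e^{-|\Sigma|-\gamma\Sigma}\ge\tfrac12e^{-\alpha r}\,\widetilde\Ex e^{-\kappa|\Sigma|}. \label{eq:kappa}
\end{equation}

\emph{Case $\delta^2\le\frac12$:} By Lemma \ref{lem:bsc}(a) and H\"older's inequality,
\[
\sum_\ell\Ex|A_\ell|^3\le\Big(\sum_\ell\Ex A_\ell^2\Big)^{3/4}\Big(\sum_\ell\Ex A_\ell^6\Big)^{1/4}=o(r).
\]
Use Taylor expansion and $\Ex A_\ell=0$. Up to errors $O(\Ex|A_\ell|^3)$, uniformly in the tilt, $\alpha\iota(V_\ell)$ equals $\frac12\delta^2\Ex A_\ell^2$, the divergence $d_\lambda(V_\ell)$ equals $2\lambda(1-\lambda)\delta^2\Ex A_\ell^2$, and the tilted variance of $z(A_\ell)$ equals $\delta^2\Ex A_\ell^2$. Summing over $\ell$ shows that $\gamma\to0$ and $\sigma^2\sim2\alpha r$.

The Berry--Esseen error for $\Sigma$ is $o(r)/\sigma^3=o(1/\sigma)$. Since $e^{-\kappa|x|}$ has bounded variation, $\widetilde\Ex e^{-\kappa|\Sigma|}\sim2/(\kappa\sqrt{2\pi}\,\sigma)$. Insert this into \eqref{eq:kappa} and let $\kappa\downarrow1$.

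\emph{Case $\delta^2>\frac12$:} Let $L'$ be the number of active sensors, and let $z_*=z(a_*)$. By Lemma \ref{lem:bsc}(b), the inactive sensors contribute $O(1)$ to the cost, the divergences, and the variance. Over the active sensors, $\sum\sqrt{\Delta_\ell}=O(\sqrt{L'})$. The coupling in that lemma therefore gives $L'\sim r/c(a_*)=\alpha r/b_*$ and, uniformly in $\lambda$,
\[
\sum_\ell d_\lambda(V_\ell)=L'\big[b_*-\log\cosh((2\lambda-1)z_*)\big]+o(L').
\]
Thus $\gamma\to0$, and the same coupling gives $\sigma^2\sim L'z_*^2$.

Fix $z'>z_*$. All but $O(1)$ sensors have $\Delta_\ell$ below any fixed positive threshold. So, for large $r$ and all but $O(1)$ active sensors, two independent tilted copies of $z(A_\ell)$ differ in absolute value by an amount in $[z_*,z_*+z']$ with probability at least $\frac14$. For $x$ in this interval and $|y|\le\pi/z'$, the product $|xy|$ stays below a constant less than $2\pi$. Hence $1-\cos(xy)\ge k_0y^2$, with $k_0>0$ depending on $z'$. The squared modulus of the characteristic function of each such summand is then at most $1-k_0y^2/4$. It follows that, for some $k_1>0$,
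\begin{equation}
|\widetilde\Ex e^{\mathrm iy\Sigma}|\le e^{-k_1\sigma^2y^2}\quad\text{for }|y|\le\pi/z'. \label{eq:char}
\end{equation}

We now use the minorant of Graham and Vaaler \cite{GV}; see \cite[(1.4)--(1.9)]{CV}. After rescaling, it is a continuous integrable function $G(x)\le e^{-\kappa|x|}$ whose Fourier transform $\widehat G(y)=\int G(x)e^{-\mathrm ixy}dx$ vanishes for $|y|>\pi/z'$ and satisfies $\widehat G(0)=2z'/\sinh(\kappa z')$.

The summands of $\Sigma$ are bounded and $\sigma\to\infty$, so $\Sigma/\sigma$ converges to a standard normal variable. By Fourier inversion, \eqref{eq:char}, and dominated convergence,
\[
\sigma\,\widetilde\Ex e^{-\kappa|\Sigma|}\ge\sigma\,\widetilde\Ex G(\Sigma)=\frac1{2\pi}\int\widehat G(y/\sigma)\,\widetilde\Ex e^{\mathrm iy\Sigma/\sigma}\,dy\longrightarrow\frac{2z'}{\sqrt{2\pi}\,\sinh(\kappa z')}.
\]
Insert this into \eqref{eq:kappa}, use $\sigma\sim z_*\sqrt{\alpha r/b_*}$, and let $\kappa\downarrow1$ and $z'\downarrow z_*$. We obtain
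\[
\liminf\sqrt r\,e^{\alpha r}\varepsilon(\bV)\ge\frac{\sqrt{b_*}}{\sqrt{2\pi\alpha}\,\sinh z_*}=\frac\zeta{\sqrt{4\pi\alpha}},
\]
which completes the proof.

\end{document}
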